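\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Sym}{Sym}

\title{Low-Rank Tensor Approximation with $\log d$ Unfoldings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $\lceil\log_2 d\rceil$ matrix unfoldings control the approximate nuclear norm and CP rank of a tensor of order $d$. If these unfoldings of a unit tensor have rank at most $k$, then the tensor is within $\epsilon$ of one with nuclear norm at most $k^{\lceil\log_2 d\rceil}/(4\epsilon)$. The classical bound is $k^{(d-1)/2}$. A similar result holds when only the trace norms of the unfoldings are constrained. This bounds the looseness of a tractable elastic net, relative to the convex hull of the low-rank unit tensors. When all unfoldings are constrained, we determine the worst case for every order and rank: at fixed accuracy it is $k^{\Theta(\log\min\{d,\log k\})}$.
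\end{abstract}

\section{Introduction}

The nuclear norm of a tensor is usually presented as a counterpart of the $\ell_1$ norm, with rank-one tensors in place of coordinates. The analogy needs a quantitative check. For a vector with $k$ non-zero entries, the use of $\ell_1$ rests on the inequality $\|w\|_1\le\sqrt k\,\|w\|_2$. Argyriou, Foygel and Srebro \cite{afs} showed that this inequality misses very little. The resulting elastic net is within a factor $\sqrt2$ of their $k$-support norm, whose unit ball is the convex hull of the $k$-sparse unit vectors. Passing to singular values gives the same picture for matrices \cite{mps}.

For a sum $T$ of $k$ rank-one tensors of order $d$, the available inequality is
\begin{equation}\label{eq:old}
\|T\|_*\le k^{(d-1)/2}\,\|T\|_2 .
\end{equation}
It is proved by restricting each mode to the span of its $k$ factors and cutting $T$ into $k^{d-1}$ fibers. Sample complexity is quadratic in the norm, so the resulting learning guarantees scale as $k^{d-1}$, almost as if we had to learn an unstructured $k\times\dots\times k$ array.

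\paragraph{Rank + $\ell_2$ constraint.}
We work in $H=H_1\otimes\dots\otimes H_d$, where $H_i=\C^{n_i}$ and $d\ge2$. We write $\|\cdot\|_2$ for the Euclidean (Frobenius) norm of vectors, matrices and tensors. The spectral norm of a tensor is
\[
\|U\|_\sigma=\max\big\{|\lb U,x_1\otimes\dots\otimes x_d\rb| : \|x_i\|_2=1\big\},
\]
and the nuclear norm $\|\cdot\|_*$ is its dual. The CP rank of $T$ is the least number of rank-one tensors that sum to $T$. The tensor version of the $k$-support ball is
\[
C_k=\overline{\conv}\,\{T : T\text{ has CP rank at most }k,\ \|T\|_2\le1\}.
\]
Already $C_1$, the nuclear ball, is intractable \cite{fl}.

Matrix norms give a tractable outer bound. For $A\subseteq[d]$, let $T_A$ be the \emph{unfolding} of $T$, the matrix with rows indexed by the modes in $A$ and columns by the others. Let $\|T_A\|_s$ be the $\ell_s$ norm of its singular values. Call sets $A_1,\dots,A_q$ \emph{separating} if, for any two modes, some $A_j$ contains exactly one of them. The binary digits of $0,\dots,d-1$ give a separating family with $q=\lceil\log_2d\rceil$. Given a separating family, define the \emph{elastic net}
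\[
\|T\|_k^{el}=\max\Big\{\|T\|_2,\ \frac{\|T_{A_1}\|_1}{\sqrt k},\dots,\frac{\|T_{A_q}\|_1}{\sqrt k}\Big\}.
\]
Unfoldings have rank at most the CP rank, so the unit ball of this norm contains $C_k$. In this paper we ask how much more it contains.

\paragraph{A new inequality.}
We prove that, for every separating family and all unit tensors $T$ and $U$,
\begin{equation}\label{eq:intro}
|\lb U,T\rb|^2\le\|U\|_\sigma\prod_{j=1}^q\rank(T_{A_j}),
\qquad
|\lb U,T\rb|^{2q+2}\le\|U\|_\sigma\prod_{j=1}^q\|T_{A_j}\|_1^2 .
\end{equation}
Each unfolding is paid for once, however many modes it separates. The first inequality lowers the exponent in \eqref{eq:old} from $(d-1)/2$ to $\lceil\log_2d\rceil$, at the price of an additive error $\epsilon$ and a factor $1/\epsilon$. The second shows that every point of the elastic net ball is within $\epsilon$ of a tensor of CP rank $(k/\epsilon)^{O(\log d)}$. Neither bound involves the dimensions $n_i$. These results are proved in Section~\ref{sec:elastic}.

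The logarithm cannot be removed, as the determinant and its powers show. It does stop growing once $d$ exceeds $\log k$, provided that all unfoldings are constrained. In Section~\ref{sec:order} we prove that the worst-case nuclear norm needed for a fixed accuracy is then
\[
k^{\Theta(\log\min\{d,\log k\})}.
\]
In particular, the optimal bound that holds for all orders is $k^{\Theta(\log\log k)}$.

\paragraph{Related Work}
Trace norms of unfoldings are standard regularizers for tensors \cite{gry,mhwg}. Romera-Paredes and Pontil \cite{rpp} tightened them on the Euclidean ball. The known general comparisons between tensor norms and matrix norms lose a factor for each mode, as in \eqref{eq:old}; see \cite{hu,lnsu}. The same kind of dependence on the order appears in guarantees for tensor completion \cite{hz}. Song, Woodruff and Zhong \cite{swz} compete with rank $k$ using rank $O((k/\epsilon)^{d-1})$. Their result is algorithmic and has relative error, whereas ours is structural and has additive error.

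In quantum information, the case $k=1$ with all unfoldings underlies the product test of Harrow and Montanaro \cite{hm}. Florido-Llin\`as et al.\ \cite{florido} study tensors whose unfoldings all have low rank. They obtain product structure under further hypotheses, such as a translation-invariant or injective matrix product representation. Theorem~\ref{thm:order} gives an approximation by few product tensors without such hypotheses.

The closest work in technique is the recent preprint \cite{pairing}. It shows that the norm $\gamma$ of Section~\ref{sec:norm} is multiplicative under Kronecker products, and deduces weak multiplicativity of the spectral norm. We take the norm and that idea from there. We need multiplicativity for positive semidefinite operators of any rank, so we include a proof, without claiming priority for it. Our contribution begins with Proposition~\ref{prop:split}, which turns multiplicativity into a way of splitting many groups of modes with one unfolding. The conditioning arguments in Lemmas~\ref{lem:type} and~\ref{lem:remove} follow the pinning, or correlation rounding, method \cite{montanari,rt,bh}.

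\section{The Product-Kernel Norm}\label{sec:norm}

Our plan is to start with all modes in a single group, where every natural norm equals $\|\cdot\|_2$, and to split the groups along $A_1,\dots,A_q$ in turn. We measure progress in a norm that lies between the spectral and Euclidean norms.

\begin{definition}
Let
\[
\calK=\conv\{K_1\otimes\dots\otimes K_d : K_i\succeq0,\ \|K_i\|_2\le1\},
\]
where $K_i$ is an operator on $H_i$. For an operator $P\succeq0$ on $H$ and a tensor $U\in H$, define
\[
h(P)=\max_{K\in\calK}\tr(PK),\qquad
\gamma(U)=h(UU^*)^{1/2}=\max_{K\in\calK}\|K^{1/2}U\|_2 .
\]
\end{definition}

Positivity of the $K_i$ is not a real restriction. For arbitrary operators $G_i$,
\begin{equation}\label{eq:polar}
|\tr P(G_1\otimes\dots\otimes G_d)|\le h(P)\prod_i\|G_i\|_2 .
\end{equation}
Indeed, let $G=W|G|$ be the tensor product of the polar decompositions. Cauchy--Schwarz gives $|\tr PG|^2\le\tr(P|G|)\,\tr(PW|G|W^*)$, and both operators tested on the right are positive semidefinite products.

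We also have
\begin{equation}\label{eq:between}
\|U\|_\sigma^2\le\gamma(U)^2\le\|U\|_\sigma\|U\|_2 .
\end{equation}
For the first inequality, take each $K_i$ of rank one. For the second, expand $U$ in a product eigenbasis of $K=K_1\otimes\dots\otimes K_d$. The eigenvalues satisfy $\sum_a\lambda_a^2\le1$, so
$\sum_a\lambda_a|U_a|^2\le\|U\|_\sigma\sum_a\lambda_a|U_a|\le\|U\|_\sigma\|U\|_2$.

\subsection{The Dual Norm}

Let $\gamma^*$ be the dual of $\gamma$. The definition of $\gamma$ gives
\begin{equation}\label{eq:dual}
\gamma^*(K^{1/2}W)\le\|W\|_2\qquad\text{for all }K\in\calK,\ W\in H .
\end{equation}
Thus, to bound $\gamma^*(T)$, it suffices to find a mixture of product kernels in whose Hilbert space $T$ has small norm.

\subsection{Multiplicativity of the Norm}

We write $\boxtimes$ for the Kronecker product. So $P^{\boxtimes p}$ is the operator $P^{\otimes p}$, regarded as acting on the $d$ modes $H_1^{\otimes p},\dots,H_d^{\otimes p}$, and similarly for tensors. We call the $p$ factors \emph{replicas}.

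\begin{proposition}\label{prop:mult}
For every $P\succeq0$ and $p\ge1$, $h(P^{\boxtimes p})=h(P)^p$. In particular, $\gamma(U^{\boxtimes p})=\gamma(U)^p$.
\end{proposition}

The statement about $\gamma$ is due to \cite{pairing}. The proof below finds a maximizer that is symmetric in the replicas. This is enough because the symmetric subspace has dimension polynomial in $p$.

We use two standard facts. First, if $G$ is uniform on the unit sphere of a complex Hilbert space $F$, then the orthogonal projection of $v\in F^{\otimes m}$ onto the symmetric subspace is
\begin{equation}\label{eq:sym}
\dim\Sym^m(F)\cdot\E\big[\lb G^{\otimes m},v\rb\,G^{\otimes m}\big];
\end{equation}
see \cite[Ch.~7]{watrous}. Second is the quantum de Finetti theorem \cite{hudson,cfs}. A \emph{state} is a positive semidefinite operator of trace one. Suppose that, for each $r\ge1$, $\omega_r$ is a permutation-invariant state on $F^{\otimes r}$ which is a partial trace of $\omega_{r+1}$. Then there is a probability measure $\pi$ on the states on $F$ such that $\omega_r=\int\omega^{\otimes r}d\pi(\omega)$ for all $r$.

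We also need a lemma on random strings.

\begin{lemma}\label{lem:type}
For every finite set $\calX$, $p\ge1$ and $\eta>0$, there is $c>0$ with the following property. Let the $p$ rows of a $p\times r$ array be i.i.d.\ from any distribution on $\calX^r$, for any $r$. With probability at least $c$, the empirical distribution of the columns is within Euclidean distance $\eta$ of a permutation-invariant distribution on $\calX^p$.
\end{lemma}

\begin{proof}
Let $x$ be a row, and let $e,e',e_1,e_2,\dots$ be independent uniform positions. Let $a_t\in[0,\ln|\calX|]$ be the entropy of $x_e$ given $x_{e_1},\dots,x_{e_t}$, averaged over the positions. Then $a_t-a_{t+1}$ is the average mutual information of $x_e$ and $x_{e'}$ under the same conditioning. So for any $s$ there are $t<s$ fixed positions, conditionally on whose values this information averages at most $(\ln|\calX|)/s$. By Markov's inequality, some value $y$ of these positions has probability at least $|\calX|^{-s}/2$ and leaves average information at most $2(\ln|\calX|)/s$.

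Condition on all rows taking the value $y$, an event of probability at least $(|\calX|^{-s}/2)^p$. The rows remain i.i.d. Hence the mean of the empirical distribution is permutation-invariant, and the information between two columns is $p$ times that within one row. The mean squared distance of the empirical distribution from its mean is
\[
\E_{e,e'}\sum_{z\in\calX^p}\Big(\Pr[\mathrm{col}_e=\mathrm{col}_{e'}=z]-\Pr[\mathrm{col}_e=z]\Pr[\mathrm{col}_{e'}=z]\Big).
\]
By the inequalities of Pinsker and Jensen, this is at most $\sqrt{p(\ln|\calX|)/s}$. Choose $s$ to make it at most $\eta^2/2$, and apply Markov's inequality again.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:mult}]
By continuity we may assume $P\succ0$. Taking products of maximizers gives $h(P^{\boxtimes pt})\ge h(P^{\boxtimes p})^t\ge h(P)^{pt}$. It therefore suffices to prove, for every $p$, that
\begin{equation}\label{eq:poly}
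h(P^{\boxtimes p})\le(p+1)^{n_1^2+\dots+n_d^2}\,h(P)^p .
\end{equation}
Fix $p$. Write $\bH_i=H_i^{\otimes p}$, $\bH=\bigotimes_i\bH_i$, $\bP=P^{\boxtimes p}$ and $\lambda=h(\bP)$.

\emph{Step 1: a random maximizer with positive moments.}
Let $G=G_1\otimes\dots\otimes G_d$, with the $G_i$ independent and uniform on the unit spheres of $\End(\bH_i)$. Put $f(G)=\tr(G^*\bP)$. By \eqref{eq:polar}, $\max|f|=\lambda$. Weight the law of $G$ by $|f|^{2m}$ and normalize. Along a subsequence $m\to\infty$, these laws converge to a law supported on $\{|f|=\lambda\}$. Under this limit, put $Z=f(G)G/\lambda$. Then $Z$ is a product operator with
\[
\|Z\|_2=1,\qquad\tr(\bP Z)=\lambda .
\]

We claim that $\Omega_r=\E Z^{\otimes r}$ lies in the convex cone generated by the operators $\Theta^{\boxtimes p}$, where $\Theta\succeq0$ acts on $H^{\otimes r}$. Let $\tau$ permute the $m+r$ copies of each $\bH_i$ uniformly at random, independently for each $i$. Applying \eqref{eq:sym} in each mode, with $G$ uniform, gives
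\[
\E_\tau\,\tau\bP^{\otimes(m+r)}\tau^{-1}=D\;\E\big[f(G)^{m+r}G^{\otimes(m+r)}\big]
\]
for a constant $D>0$. Multiply by $\bP^{\otimes m}\otimes I$ and trace out the first $m$ copies. The right side becomes $D\,\E[|f|^{2m}(fG)^{\otimes r}]$. Since $\tau$ acts in the same way on every replica, the left side becomes $\E_\tau\Theta_\tau^{\boxtimes p}$, where
\[
\Theta_\tau=\tr_{1,\dots,m}\big[(P^{\otimes m}\otimes I)\,\tau P^{\otimes(m+r)}\tau^{-1}\big]\succeq0 .
\]
The cone is closed, because its elements of trace one form a compact set. Normalizing and passing to the limit proves the claim.

\emph{Step 2: a random positive maximizer.}
By Step 1, the operators
\[
\omega_r=\E\big(\lambda^{-1}\bP^{1/2}Z\bP^{1/2}\big)^{\otimes r}
\]
are states that satisfy the hypotheses of the de Finetti theorem. Let $\pi$ be the resulting measure, and put $v(\omega)=\lambda\bP^{-1/2}\omega\bP^{-1/2}$. Then $v\succeq0$, $\tr(\bP v)=\lambda$, and $\int v^{\otimes r}d\pi=\Omega_r$ for all $r$. Hence $\int\varphi(v)\,d\pi=\E\varphi(Z)$ for every polynomial $\varphi$.

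Use coordinates in a product of Hermitian bases of the $\End(\bH_i)$, so that $v$ has real coordinates. Product operators are characterized by the vanishing of the $2\times2$ minors of their unfoldings. Taking $\varphi$ to be the square of a minor shows that $v$ is a product throughout the support of $\pi$. Next take $\varphi(v)=(\tr Bv)^{2r}$, with $B$ Hermitian and $\|B\|_2=1$. Then $\int\varphi\,d\pi\le1$ for all $r$, so $\|v\|_2\le1$ on the support.

\emph{Step 3: a symmetric maximizer.}
Choose positive semidefinite operators $(M_x)_{x\in\calX}$ that sum to the identity and span $\End(H)$. Define a random $p\times r$ array by giving $(x_{ae})$ the probability $\tr(\omega_r\bigotimes_{a,e}M_{x_{ae}})$. We have two descriptions of this array.

By Step 1, $\omega_r$ is a mixture of $p$-th powers of states on $H^{\otimes r}$. So the array is a mixture of arrays with i.i.d.\ rows, and Lemma~\ref{lem:type} applies. By Step 2, the array is obtained by drawing $\omega\sim\pi$ and then drawing i.i.d.\ columns from
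$Q_\omega(x_1,\dots,x_p)=\tr\omega(M_{x_1}\otimes\dots\otimes M_{x_p})$.
As $r\to\infty$, the empirical distribution of the columns is within $\eta$ of $Q_\omega$ with probability tending to one.

The constant $c$ in the lemma does not depend on $r$. Hence some $\omega$ in the support of $\pi$ has $Q_\omega$ within $2\eta$ of a permutation-invariant distribution. By compactness, some $\omega$ in the support has $Q_\omega$ exactly invariant. The map $\omega\mapsto Q_\omega$ is injective and commutes with permutations of the replicas. So this $\omega$ is invariant under those permutations, and so is $v=v(\omega)$.

Write $v=v_1\otimes\dots\otimes v_d$. Each $v_i$ is a multiple of a partial trace of $v$, so $v_i\in\Sym^p(\End H_i)$. This space has dimension at most $(p+1)^{n_i^2}$. By \eqref{eq:sym}, $v_i$ is an integral of operators $G_i^{\otimes p}$, with $G_i\in\End(H_i)$ of norm one and total absolute weight at most $(p+1)^{n_i^2}\|v_i\|_2$. By \eqref{eq:polar}, $|\tr\bP\bigotimes_iG_i^{\otimes p}|\le h(P)^p$. Since $\lambda=\tr(\bP v)$ and $\|v\|_2\le1$, this proves \eqref{eq:poly}.
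\end{proof}

\subsection{Splitting the Modes}

Fix a separating family $A_1,\dots,A_q$. Label each mode by the word in $\{0,1\}^q$ that records which sets contain it. The labels are distinct. Add a one-dimensional mode for each unused word; this changes none of our norms.

For $0\le j\le q$, group the modes by the first $j$ bits of their labels. Let $\gamma_j$ be the norm $\gamma$ computed with each group treated as a single mode. Then $\gamma_0=\|\cdot\|_2$ and $\gamma_q=\gamma$. In passing from $j-1$ to $j$, the space of group $l$ splits as $H'_l\otimes H''_l$. The rows and columns of $T_{A_j}$ correspond to $H'=\bigotimes_lH'_l$ and $H''=\bigotimes_lH''_l$. Let $\calK'$ and $\calK''$ be the sets $\calK$ for these two tensor products.

\begin{proposition}\label{prop:split}
For every $T$ there are $K'\in\calK'$ and $K''\in\calK''$ such that
\begin{equation}\label{eq:factor}
|\lb T,x\otimes y\rb|^2\le\gamma_{j-1}^*(T)^2\,\lb x,K'x\rb\,\lb y,K''y\rb
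\qquad\text{for all }x\in H',\ y\in H''.
\end{equation}
Consequently,
\begin{equation}\label{eq:step}
\gamma_j^*(T)\le\sqrt{\rank(T_{A_j})}\;\gamma_{j-1}^*(T).
\end{equation}
\end{proposition}

This is the source of the exponential gain. All $2^{j-1}$ groups are split at once, and the cost is the same as for a single matrix.

\begin{proof}[\bf Proof of Proposition~\ref{prop:split}]
Let $X$ and $Y$ be matrices with columns $x_c\in H'$ and $y_c\in H''$, and let $U=\sum_cx_c\otimes y_c$. We first show that
\begin{equation}\label{eq:cs}
\gamma_{j-1}(U)^2\le h(XX^*)\,h(YY^*),
\end{equation}
where $h$ refers to $\calK'$ and $\calK''$ respectively.

Take $K=\bigotimes_lK_l$, where $K_l$ acts on $H'_l\otimes H''_l$ and $\|K_l\|_2\le1$. The singular value decomposition in $\End(H'_l)\otimes\End(H''_l)$ gives
$K_l=\sum_\alpha s_{l\alpha}\,a_{l\alpha}\otimes b_{l\alpha}$.
Here both families of operators are orthonormal, $s_{l\alpha}\ge0$ and $\sum_\alpha s_{l\alpha}^2\le1$. For a multi-index $\alpha$, let $s_\alpha,a_\alpha,b_\alpha$ be the products over $l$. By Cauchy--Schwarz,
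\begin{align*}
\lb U,KU\rb
&=\sum_\alpha s_\alpha\sum_{c,c'}\lb x_c,a_\alpha x_{c'}\rb\lb y_c,b_\alpha y_{c'}\rb\\
&\le\Big(\sum_\alpha s_\alpha\|X^*a_\alpha X\|_2^2\Big)^{1/2}
\Big(\sum_\alpha s_\alpha\|Y^*b_\alpha Y\|_2^2\Big)^{1/2}.
\end{align*}
Put $P=XX^*$, and let $F_l$ exchange two copies of $H'_l$. Then
\[
\sum_\alpha s_\alpha\|X^*a_\alpha X\|_2^2
=\sum_\alpha s_\alpha\tr(Pa_\alpha^*Pa_\alpha)
=\tr\Big(P^{\boxtimes2}\bigotimes_lG_l\Big),
\]
where $G_l=\sum_\alpha s_{l\alpha}(a_{l\alpha}^*\otimes a_{l\alpha})F_l$. By orthonormality, $\|G_l\|_2\le1$. So \eqref{eq:polar} and Proposition~\ref{prop:mult} bound this trace by $h(P)^2$. The same argument applies to $Y$, which proves \eqref{eq:cs}.

We now use the separation argument familiar from factorization theorems \cite{pisier}. Scale $T$ so that $\gamma_{j-1}^*(T)=1$. Each pair $(X,Y)$ defines an affine function on the compact convex set $\calK'\times\calK''$,
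\[
g(K',K'')=\sum_c\Big(\tfrac12\lb x_c,K'x_c\rb+\tfrac12\lb y_c,K''y_c\rb-\operatorname{Re}\lb T,x_c\otimes y_c\rb\Big).
\]
Its maximum is $\tfrac12h(XX^*)+\tfrac12h(YY^*)-\operatorname{Re}\lb T,U\rb$, which is non-negative by \eqref{eq:cs}. These functions form a convex cone. By the minimax theorem, there is one point $(K',K'')$ at which they are all non-negative. Apply this to a single pair $(tx,y/t)$, and optimize over $t>0$ and the phase of $x$. This gives \eqref{eq:factor}.

Finally, \eqref{eq:factor} says that $T=(K'\otimes K'')^{1/2}W$, where $W_{A_j}$ has operator norm at most one. Defining $W$ by the pseudo-inverse, $W_{A_j}$ has the same rank as $T_{A_j}$. So $\|W\|_2^2\le\rank(T_{A_j})$. Since $K'\otimes K''$ is a mixture of product kernels at level $j$, \eqref{eq:dual} gives \eqref{eq:step}.
\end{proof}

\section{Relation to the Elastic Net}\label{sec:elastic}

For a unit tensor $T$, let $S_A(T)=-\sum_a\lambda_a\ln\lambda_a$, where the $\lambda_a$ are the squared singular values of $T_A$.

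\begin{theorem}\label{thm:main}
Let $A_1,\dots,A_q$ be separating, and let $\|T\|_2=\|U\|_2=1$. Then
\begin{align}
|\lb U,T\rb|^2&\le\|U\|_\sigma\prod_j\rank(T_{A_j}),\label{eq:a}\\
|\lb U,T\rb|^{2q+2}&\le\|U\|_\sigma\prod_j\|T_{A_j}\|_1^2,\label{eq:b}\\
\ln\frac1{\|T\|_\sigma}&\le\sum_jS_{A_j}(T).\label{eq:c}
\end{align}
\end{theorem}

In the language of quantum information, \eqref{eq:c} bounds the geometric measure of entanglement of a $d$-party state by the entropies of $\lceil\log_2d\rceil$ bipartitions.

The first inequality follows at once from \eqref{eq:step}. For the other two, we cannot simply truncate $T$ to low rank, because truncating one unfolding can raise the rank of another. We truncate inside the induction instead.

\begin{lemma}\label{lem:robust}
Suppose that $\gamma_{j-1}^*(Y)\le R$, that $\|T-Y\|_2\le\eta$, and that $T_{A_j}$ is within Euclidean distance $\beta$ of a matrix of rank at most $m$. For every integer $L\ge1$ there is $Y'$ with
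\[
\gamma_j^*(Y')\le2L\sqrt m\,R,\qquad
\|T-Y'\|_2\le2\eta+\beta+2\sqrt m\,R\,2^{-L/2}.
\]
\end{lemma}

\begin{proof}
Take $K',K''$ as in \eqref{eq:factor} for $Y$. Their eigenvalues lie in $[0,1]$. For $0\le a<L$, let $\Pi'_a$ be the spectral projection of $K'$ for $(2^{-a-1},2^{-a}]$, and let $\Pi'_L$ be the one for $[0,2^{-L}]$. Define $\Pi''_b$ likewise.

View all tensors as matrices across $A_j$. The blocks $Y_{ab}=(\Pi'_a\otimes\Pi''_b)Y$ are orthogonal, and have operator norm at most $R\,2^{-(a+b)/2}$. Let $\hat Y_{ab}$ be the rank-$m$ truncation of the singular value decomposition of $Y_{ab}$. Then $\|\hat Y_{ab}\|_2^2\le mR^22^{-a-b}$. The blocks of a matrix of rank $m$ have rank at most $m$, so
\[
\Big\|Y-\sum_{a,b\le L}\hat Y_{ab}\Big\|_2\le\eta+\beta .
\]
Put $Y'=\sum_{a,b<L}\hat Y_{ab}$. The omitted blocks have total squared norm at most $4mR^22^{-L}$, which gives the error bound. On a retained block, the eigenvalues of $K'\otimes K''$ exceed $2^{-a-b-2}$. Hence $Y'=(K'\otimes K'')^{1/2}W$ with $\|W\|_2^2\le4L^2mR^2$, and \eqref{eq:dual} applies.
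\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Iterating \eqref{eq:step} gives $\gamma^*(T)^2\le\prod_j\rank(T_{A_j})$. Together with \eqref{eq:between}, this proves \eqref{eq:a}.

Now fix $0<s<2$, and put $\theta=s/(2-s)$ and $\delta=|\lb U,T\rb|$. We show that
\begin{equation}\label{eq:schatten}
\delta^{1+q\theta}\le\gamma(U)\prod_j\|T_{A_j}\|_s^{\theta}.
\end{equation}
We may assume $\delta>0$. Let $0<\delta_0<\delta$, and consider $T^{\boxtimes N}$. Any matrix $X$ is within $\|X\|_s\,m^{-1/(2\theta)}$ of its rank-$m$ truncation, since the omitted singular values are at most $\|X\|_s\,m^{-1/s}$. So the $j$-th unfolding of $T^{\boxtimes N}$ is within $\delta_0^N$ of a matrix of rank at most
\[
m_j=\big\lceil(\|T_{A_j}\|_s/\delta_0)^{2\theta N}\big\rceil .
\]
Apply Lemma~\ref{lem:robust} for $j=1,\dots,q$ with $L=N^2$, starting from $Y=T^{\boxtimes N}$, $R=1$ and $\eta=0$. All the radii are $e^{O(N)}$, so for large $N$ the last error term in the lemma is at most $\delta_0^N$. The final tensor $Y$ satisfies
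\[
\gamma^*(Y)\le(2N^2)^q\prod_j\sqrt{m_j},\qquad
\|T^{\boxtimes N}-Y\|_2\le2^{q+1}\delta_0^N .
\]
Pair with $U^{\boxtimes N}$ and use Proposition~\ref{prop:mult}:
\[
\delta^N-2^{q+1}\delta_0^N\le\gamma(U)^N(2N^2)^q\prod_j\sqrt{m_j}.
\]
Take $N$-th roots, let $N\to\infty$, and then let $\delta_0\to\delta$. This proves \eqref{eq:schatten}.

With $s=1$, \eqref{eq:schatten} and \eqref{eq:between} give \eqref{eq:b}. For \eqref{eq:c}, take $U=T$ and let $s\to2$, so that $2\theta\ln\|T_A\|_s\to S_A(T)$.
\end{proof}

Passing to the primal, we obtain approximations with bounded coefficients and few terms.

\begin{corollary}\label{cor:approx}
Let $A_1,\dots,A_q$ be separating, $\|T\|_2\le1$ and $0<\epsilon\le1$. There is $Y$ with $\|T-Y\|_2\le\epsilon$ and $\|Y\|_*\le R$, where
\[
R=\begin{cases}
k^q/(4\epsilon)&\text{if }\rank(T_{A_j})\le k\text{ for all }j,\\[2pt]
k^q/\epsilon^{2q+1}&\text{if }\|T\|_k^{el}\le1 .
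\end{cases}
\]
In both cases, $T$ is within $2\epsilon$ of a tensor of CP rank at most $\lceil R^2/\epsilon^2\rceil$.\footnote{For real $T$ we may take the real part of this tensor, whose real CP rank is at most $d+1$ times larger. Indeed, for real $a_l,b_l$, the polynomial $z\mapsto\bigotimes_l(a_l+zb_l)$ is determined by its values at $d+1$ real points.}
\end{corollary}

\begin{proof}
By separation, the first claim is equivalent to $|\lb U,T\rb|\le R\|U\|_\sigma+\epsilon$ for all unit $U$. By homogeneity, \eqref{eq:a} and \eqref{eq:b} remain true when $\|T\|_2\le1$. In the first case,
\[
|\lb U,T\rb|\le\sqrt{k^q\|U\|_\sigma}\le\frac{k^q}{4\epsilon}\|U\|_\sigma+\epsilon .
\]
In the second, either $|\lb U,T\rb|\le\epsilon$, or \eqref{eq:b} gives $|\lb U,T\rb|\,\epsilon^{2q+1}\le k^q\|U\|_\sigma$.

The rank bound is Maurey's sampling argument. The tensor $Y$ is the mean of a random rank-one tensor of norm at most $R$. The average of $r$ independent copies has mean squared error at most $R^2/r$.
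\end{proof}

Now take the binary family, $q=\lceil\log_2d\rceil$. Let $\|U\|_{(k)}=\max_{T\in C_k}|\lb U,T\rb|$ be the dual of the tensor $k$-support norm. The dual $\|U\|_k^{el*}$ of the elastic net is the value of a semidefinite program whose size is polynomial in the number of entries of $U$. For unit $U$ we have shown that
\[
\|U\|_{(k)}\le\|U\|_k^{el*}\le
\min\Big\{\|U\|_{(r)}+2\epsilon,\ \big(k^q\|U\|_\sigma\big)^{1/(2q+2)}\Big\},
\qquad r=\Big\lceil\frac{k^{2q}}{\epsilon^{4q+4}}\Big\rceil .
\]
Here the rank-$r$ approximation of $T$ can be taken in the unit ball, by projecting $T$ onto the line it spans. With $k=1$, the program approximates $\ln(1/\|U\|_\sigma)$ within a factor $2\lceil\log_2d\rceil+2$, in all dimensions.

\paragraph{Learning with the nuclear norm.}
Suppose the feature tensor $X$ has independent standard Gaussian entries, we predict with $\operatorname{Re}\lb W,X\rb$, and the loss is $1$-Lipschitz. Moving $W$ by $\epsilon$ changes the risk by at most $\epsilon$. So the nuclear ball of radius $R=k^q/(4\epsilon)$ competes with all of $C_k$ up to $\epsilon$. Its Rademacher complexity on $N$ examples is $R\,\E\|X\|_\sigma/\sqrt N$. A union bound over $1/(2d)$-nets of the unit spheres gives $\E\|X\|_\sigma=O((\sum_in_i\log d)^{1/2})$. Empirical risk minimization over this ball therefore has expected excess risk $O(\epsilon)$ with
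\[
N=O\Big(k^{2\lceil\log_2d\rceil}\,\epsilon^{-4}\sum_in_i\log d\Big).
\]
The dependence on $k$ obtained from \eqref{eq:old} is $k^{d-1}$. This is a statistical guarantee, and says nothing about the cost of the minimization.

\paragraph{The logarithm is necessary.}
For an example, consider the normalized determinant, a familiar extremal state in entanglement theory \cite{zch},
\[
D_\ell=\frac1{\sqrt{\ell!}}\sum_{\tau}\operatorname{sgn}(\tau)\,e_{\tau(1)}\otimes\dots\otimes e_{\tau(\ell)}\in(\C^\ell)^{\otimes\ell}.
\]
The columns of $(D_\ell)_A$ are antisymmetric, so its rank is at most $\binom{\ell}{|A|}\le2^\ell$. Hadamard's inequality gives $\|D_\ell\|_\sigma=(\ell!)^{-1/2}$.

Let $T=D_\ell^{\boxtimes N}$. All its unfoldings have rank at most $k=2^{\ell N}$. By \eqref{eq:between} and Proposition~\ref{prop:mult}, $\|T\|_\sigma\le\gamma(D_\ell)^N\le(\ell!)^{-N/4}$. If $\|T-Y\|_2\le1/2$, then $\operatorname{Re}\lb T,Y\rb\ge1/2$, and so
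\begin{equation}\label{eq:lower}
\|Y\|_*\ge\tfrac12(\ell!)^{N/4}\ge\tfrac12\,k^{\frac14\log_2(\ell/e)} .
\end{equation}
Taking $\ell=d$ shows that the exponent $\lceil\log_2d\rceil$ is optimal up to a factor $4+o(1)$.

\section{Tensors of Arbitrary Order}\label{sec:order}

The example above needs $\ell\le\log_2k$. We now show that, when every unfolding is constrained, additional modes do not produce substantially worse examples. Let $R_\epsilon(d,k)$ be the least $R$ with the following property, in all dimensions: every tensor of order $d$ with
\[
\|T\|_2\le1,\qquad\|T_A\|_1\le\sqrt k\quad\text{for all }A\subseteq[d]
\]
is within $\epsilon$ of a tensor with nuclear norm at most $R$.

\begin{theorem}\label{thm:order}
Let $d\ge2$, $k\ge4$, $0<\epsilon\le1/2$ and $\ell=\min\{d,\lfloor\log_2k\rfloor\}$. Then
\[
\tfrac12\,k^{(\log_2\ell)/16}\le R_\epsilon(d,k)\le k^{C_\epsilon\log_2\ell},
\]
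where $C_\epsilon$ depends only on $\epsilon$. The lower bound holds already for tensors whose unfoldings all have rank at most $k$.
\end{theorem}

For the upper bound we reduce the order to $O(\log^2k)$ and apply Corollary~\ref{cor:approx}. The reduction removes modes at random until the remaining ones are almost uncorrelated.

For a unit tensor $\psi$, let $\rho_A(\psi)=\psi_A\psi_A^*$. Let $\bar S(\psi)$ be the average of $S_A(\psi)$ over all subsets $A$ of its modes. Let $\iota_i(\psi)$ be one minus the largest eigenvalue of $\rho_{\{i\}}(\psi)$.

We use three standard facts about states \cite{watrous}. The entropy $S(\rho)=-\tr\rho\ln\rho$ and the function $\tr\sqrt\rho$ are concave. For a random state $\rho$, the quantum Pinsker inequality gives
\begin{equation}\label{eq:pinsker}
S(\E\rho)-\E S(\rho)\ge\tfrac12\,\E\|\rho-\E\rho\|_1^2 .
\end{equation}
Finally, the Fuchs--van de Graaf inequality states that $\|\alpha-\beta\|_1\ge2(1-\|\sqrt\alpha\sqrt\beta\|_1)$.

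\begin{lemma}\label{lem:remove}
For every unit tensor $\psi$ and mode $i$, there is a random unit tensor $\psi'$ on the other modes, taking finitely many values, such that
\[
\E\,\psi'\psi'^*=\tr_i\psi\psi^*,\qquad
\E\bar S(\psi')\le\bar S(\psi)-\iota_i(\psi)/20 .
\]
\end{lemma}

\begin{proof}
Write $\psi=\sum_ce_c\otimes X_c$, with the $e_c\in H_i$ orthonormal and the $X_c$ orthogonal. Give each $X_c$ an independent random sign, and add it to one of two sums $Y,Z$ according to a fair coin. Put $a=\|Y\|_2^2$ and $b=\|Z\|_2^2=1-a$. Then
\[
\E\,ab=\tfrac14\Big(1-\sum_c\|X_c\|_2^4\Big)\ge\iota_i(\psi)/4 .
\]
Given $Y$ and $Z$, choose $\psi'$ by one of two rules, each with probability $1/2$:
\begin{enumerate}
\item $\psi'=Y/\sqrt a$ with probability $a$, and $\psi'=Z/\sqrt b$ with probability $b$;
\item $\psi'=Y+zZ$, with $z$ a uniformly random fourth root of unity.
\end{enumerate}
Under both rules, $\psi'\psi'^*$ has conditional mean $\omega=YY^*+ZZ^*$. Moreover $\E\omega=\tr_i\psi\psi^*$.

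Split the remaining modes into $L$ and $L^c$, and let $\omega_L$ be the marginal of $\omega$ on $L$. For rule $t$, put $\chi_t(L)=S(\omega_L)-\E[S_L(\psi')\mid Y,Z]$. We claim that
\begin{equation}\label{eq:gain}
\chi_1(L)+\chi_2(L^c)\ge\tfrac25\,ab .
\end{equation}
We may assume $ab>0$. Now view $Y$ and $Z$ as matrices across $L$. Put $\alpha=YY^*/a$, $\beta=ZZ^*/b$ and $F=\|\sqrt\alpha\sqrt\beta\|_1=\|Y^*Z\|_1/\sqrt{ab}$. By \eqref{eq:pinsker},
\[
\chi_1(L)\ge\tfrac12ab\,\|\alpha-\beta\|_1^2\ge2ab(1-F)^2 .
\]
Under the second rule, the marginal on $L^c$ deviates from its mean by the transpose of $\Delta=zY^*Z+\bar zZ^*Y$. Since $\E[\bar z\Delta]=Y^*Z$, we have $\E\|\Delta\|_1\ge\sqrt{ab}\,F$. So \eqref{eq:pinsker} gives $\chi_2(L^c)\ge abF^2/2$. As $2(1-F)^2+F^2/2\ge2/5$, this proves \eqref{eq:gain}.

Take $L$ uniformly random, so that $L$ and $L^c$ have the same law. By \eqref{eq:gain},
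\[
\E\bar S(\psi')\le\E S(\omega_L)-\E\,ab/5 .
\]
By concavity, $\E S(\omega_L)\le\E S_L(\psi)$. The latter equals $\bar S(\psi)$, because complementary sets have the same entropy.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:order}]
For the lower bound, take $D_\ell^{\boxtimes N}$ with $N=\lfloor(\log_2k)/\ell\rfloor$, and append $d-\ell$ one-dimensional modes. Apply the first inequality in \eqref{eq:lower}, using $N\ge(\log_2k)/(2\ell)$ and $\ell!\ge\ell^{\ell/2}$.

Corollary~\ref{cor:approx} gives the upper bound when $\ell=d$. It remains to prove the bound $k^{C_\epsilon\log_2\log_2k}$ for all $d$. If $\|T\|_2\le\epsilon$ there is nothing to do. Otherwise we normalize $T$, which replaces $k$ by at most $k/\epsilon^2$. So assume $\|T\|_2=1$, and put $\delta=\epsilon^2/68$.

\emph{Step 1: removing half of the modes.}
Give each mode an independent exponential clock of rate one. Starting from $\psi_0=T$, remove each mode by Lemma~\ref{lem:remove} when its clock rings. Let $\psi_t$ be the tensor at time $t$, and let $I_t=\sum_i\iota_i(\psi_t)$. Then
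\[
\frac{d}{dt}\E\bar S(\psi_t)\le-\frac{\E I_t}{20}.
\]
By Jensen's inequality, $S_A(T)\le2\ln\|T_A\|_1\le\ln k$ for all $A$. So there is a fixed time $t_0\le\ln2$ with $\E I_{t_0}\le20\log_2k$. Let $\phi_i$ be a leading unit eigenvector of $\rho_{\{i\}}(\psi_{t_0})$.

Put $\psi=\psi_{\ln2}$. Its set of modes $B$ is a uniformly random subset of $[d]$. Conditionally on the clocks, removing a mode preserves the mean of every marginal on the other modes. Therefore
\begin{equation}\label{eq:mart}
\E[\psi\psi^*\mid B]=\rho_B(T),\qquad
\E\lb\psi,\mathcal N\psi\rb\le20\log_2k,
\end{equation}
where $\mathcal N=\sum_{i\in B}(I-\phi_i\phi_i^*)$. Choose orthonormal bases containing the $\phi_i$, and call a mode of a basis tensor \emph{excited} if its vector is not $\phi_i$. Then $\mathcal N$ counts the excited modes.

\emph{Step 2: approximating $\psi$.}
Let $J=\lceil20(\log_2k)/\delta\rceil$ and $q=\lceil\log_2(J^2/\delta)\rceil$. Assign the modes to $2^q$ blocks, uniformly and independently of everything else. Let $\Pi_1$ project onto the basis tensors with at most one excited mode in each block. Let $\Pi_2$ project onto those with at most $J$ excited modes in all. By \eqref{eq:mart}, Markov's inequality and a union bound over pairs of excited modes,
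\[
\E\|\psi-\Pi_2\Pi_1\psi\|_2^2\le\delta+J^22^{-q}\le2\delta .
\]

Regard $\Pi_1\psi$ as a tensor of order $2^q$, whose mode spaces are the ranges of the block factors of $\Pi_1$. The trace norms of its $q$ binary unfoldings are at most those of $\psi$. By \eqref{eq:mart} and concavity of $\tr\sqrt\rho$, each has mean at most $\sqrt k$. So with probability at least $1-\delta$ they are all at most $q\sqrt k/\delta$. On this event, Corollary~\ref{cor:approx} gives $Y$ with $\|\Pi_1\psi-Y\|_2\le\sqrt\delta$, whose nuclear norm with respect to the blocks is at most
\[
R_1=(q^2k/\delta^2)^q\,\delta^{-q-1/2}.
\]
Put $\xi=\Pi_2Y$ on this event, and $\xi=0$ otherwise. Then $\E\|\psi-\xi\|_2^2\le7\delta$.

We next bound $\|\xi\|_*$ with respect to the original modes. A unit vector on one block with exactly one excited mode has the form $w=\sum_iw_i\otimes\bigotimes_{i'\ne i}\phi_{i'}$, where $w_i\perp\phi_i$ and $\sum_i\|w_i\|_2^2=1$. With $z$ uniform on the unit circle,
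\[
w=\E\Big[\bar z\bigotimes_i(\phi_i+zw_i)\Big],
\qquad\text{so}\qquad
\|w\|_*\le\prod_i(1+\|w_i\|_2^2)^{1/2}\le2 .
\]
If $u$ is a unit product of block vectors in the range of $\Pi_1$, then $\Pi_2u$ is a sum of at most $(2^q+1)^J$ terms, one for each choice of the excited blocks. Each term has nuclear norm at most $2^J$. Hence
\[
\|\xi\|_*\le R_2:=2^J(2^q+1)^JR_1,
\qquad
\log R_2=O_\epsilon(\log k\,\log\log k).
\]

\emph{Step 3: joining the two halves.}
Let $m=\lceil k/\delta\rceil$ and $\nu=\delta/m$. For each $B$, put $\Sigma=\E[\xi\xi^*\mid B]$, and let $P_B$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\nu$. A unit vector $y$ in the range of $P_B$ satisfies
\[
y=\E[\xi\,\lb\xi,\Sigma^{-1}y\rb\mid B],\qquad
\E[|\lb\xi,\Sigma^{-1}y\rb|^2\mid B]\le1/\nu .
\]
So $\|y\|_*\le R_2/\sqrt\nu$.

Let $Q$ project onto $m$ leading eigenvectors of $\rho_B(T)$, or onto all of them if there are fewer. Then $\|T-QT\|_2^2\le k/m\le\delta$. Let $V$ project onto the range of $(I-P_B)Q$, which has dimension at most $m$. We have $(I-P_B)Q=VQ$ and $Q\rho_B(T)Q\preceq\rho_B(T)$. By \eqref{eq:mart},
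\[
\|(I-P_B)QT\|_2^2\le\E[\|V\psi\|_2^2\mid B]\le2\,\E[\|\psi-\xi\|_2^2\mid B]+2m\nu .
\]
Averaging over $B$ gives $\E\|T-P_BT\|_2^2\le2\delta+2(14\delta+2\delta)=34\delta$.

The complement $B^c$ is also uniformly random. So for some $B$, the tensor $T'=(P_B\otimes P_{B^c})T$ satisfies
\[
\|T-T'\|_2^2\le\|T-P_BT\|_2^2+\|T-P_{B^c}T\|_2^2\le68\delta=\epsilon^2 .
\]
The singular values of $T'_B$ sum to at most $\sqrt k$, and its singular vectors lie in the ranges of $P_B$ and $P_{B^c}$. Therefore $\|T'\|_*\le\sqrt k\,R_2^2/\nu$, which completes the proof.
\end{proof}

\section{Summary}

We showed that logarithmically many unfoldings determine how well a tensor can be approximated by a short, bounded sum of rank-one terms. The loss is a polynomial of degree $O(\log d)$, where the previous bounds had degree linear in $d$. A tractable elastic net is thus a faithful proxy for the tensor $k$-support ball, up to this increase in rank and an additive error. For the approximate nuclear norm, the exponent $\log\min\{d,\log k\}$ is optimal up to a constant depending on the accuracy.

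Our lower bound concerns the nuclear norm of tensors with low-rank unfoldings. It does not exclude a better bound for tensors of CP rank $k$, or a better bound on the CP rank of the approximation. We have also not given an efficient procedure for finding the rank-one terms.

Finally, we do not know whether the additive error can be removed under rank constraints. The exact counterpart of $\|w\|_1\le\sqrt k\,\|w\|_2$ would be
\[
\|T\|_*\le\Big(\prod_j\rank(T_{A_j})\Big)^{1/2}\|T\|_2
\]
for every separating family. Proposition~\ref{prop:split} proves this inequality with $\gamma^*$ in place of the nuclear norm.

\end{document}
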